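# A Sharp Computational Threshold for Optimal Batch Variance

Claude

*Autonomous unpublished manuscript*

**Abstract**

The mean of a set of vectors is often estimated from a random batch of $k$ of them, and the batch distribution determines the variance. Define the *inflation* of a batch distribution as the largest factor by which it can increase the variance of a sum, relative to independent draws with the same first-order marginals. Determinantal and strongly log-concave distributions have inflation at most one. We show that this value is a computational threshold.

a) At inflation one, the variance has a semidefinite relaxation in the first- and second-order marginals jointly. Rounding it gives an unbiased estimator, with $4k+1$ points and batch-dependent nonnegative weights, that matches the best size-$k$ distribution in the class. For prescribed first-order marginals, a second rounding uses exactly $k$ draws with replacement and recovers one ninth of the best variance reduction in the class.

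b) For all fixed $\varepsilon>0$ and $C\ge1$, it is NP-hard to distinguish two cases. In the first, a distribution of inflation at most $1+\varepsilon$ removes all but an $\varepsilon$ fraction of the variance of importance sampling. In the second, no nonnegative combination of $k'\in[k,Ck]$ points improves on importance sampling with $k'$ draws by more than an $\varepsilon$ fraction.

## 1. Introduction and related work

Stochastic gradient methods, surveys and experimental designs all replace a mean by an estimate computed from a batch. The variance of the standard estimate depends on the batch distribution only through its first- and second-order marginals. Mariet et al. [22] posed the problem of minimizing this variance. They showed that recognizing valid marginals is NP-hard, and then fitted a determinantal point process (DPP) by gradient descent. Their hardness result does not say how well the minimum can be approximated, and the fitted DPP comes with no guarantee.

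Other work proposes explicit DPP kernels [25] and proves variance rates under regularity assumptions [4, 24]. Vector balancing gives bounds in the form of a ridge regression loss [18, 14], and has recently been approached through Lorentzian polynomials [17]. These results bound the variance by a formula, whereas we compare it with the best distribution for the given data. The closest hardness results we know [8, 26] concern signed sums, and place no restriction on the correlations of the good solution.

A classical requirement in survey sampling is that a design should never do worse than sampling with replacement, whichever variable is measured [16]. Inflation, defined in Section 2, quantifies this requirement. It is closely related to the robustness parameter of [18] and to spectral independence [1]. We ask: *for which levels of inflation can an efficient sampler compete with the best batch distribution?*

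As in [22], we assume access to all the vectors or their inner products. Our algorithms solve one semidefinite program (SDP), then perform polynomially many arithmetic operations, eigendecompositions and random draws, which we treat as exact. The guarantees hold for any feasible SDP point, so an inexact SDP solution contributes only its optimization error. The hardness result is in the usual bit model.

**Contributions.** For batches of size $k\ge 2$, we show:

- At inflation one, a single SDP relaxes the choice of both first- and second-order marginals (Proposition 2).
- With $4k+1$ nonnegatively weighted points, one can match every size-$k$ distribution of inflation at most one, including every $k$-DPP (Theorem 3).
- With $k$ draws and prescribed first-order marginals, one can recover $1/9$ of the best variance reduction in that class (Theorem 4).
- At any fixed inflation above one, neither guarantee is possible with any constants and nonnegative weights, unless $\mathrm{NP}=\mathrm{RP}$ (Theorem 5 and Corollary 6).

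**Notation.** The data are nonzero vectors $x_1,\dots,x_n\in\mathbb R^d$, forming the columns of $X$. Their mean is $\mu$ and their Gram matrix is $G$. Following [22], $\mathcal P_{n,k}$ and $\mathcal Q_{n,k}$ denote the distributions over size-$k$ multisets and size-$k$ subsets of $[n]$. We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, and $\|w\|_0$ for the number of nonzero entries of $w$.

## 2. Variance reduction at inflation one

Let $S\sim p\in\mathcal P_{n,k}$, and let $c_i$ count the occurrences of $i$ in $S$. We assume $\bar c_i=\mathbb E[c_i]>0$, and write $D=\operatorname{diag}(\bar c)$ and $\Sigma_p=\operatorname{Cov}(c)$. The standard unbiased estimate and its variance are

$$\mu_p(S)=\frac1n\sum_i\frac{c_i}{\bar c_i}x_i,\qquad V(p)=\mathbb E\|\mu_p(S)-\mu\|^2=\frac1{n^2}\langle D^{-1}\Sigma_pD^{-1},G\rangle. \tag{1}$$

Drawing $k$ times independently from $\bar c/k$ gives the same first-order counts, with covariance $\Sigma_0=D-\bar c\bar c^\top/k$. Importance sampling is the case $\bar c_i\propto\|x_i\|$. We denote its variance by $V_{\rm IS}(k)$, so that $V_{\rm IS}(k)=V_{\rm IS}(1)/k$.

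The *inflation* of $p$, and the optimal variance at a given inflation, are

$$\rho(p)=\min\{\rho\ge0:\Sigma_p\preceq\rho\,\Sigma_0\},\qquad \mathrm{OPT}_\rho=\inf\{V(p):p\in\mathcal P_{n,k},\ \rho(p)\le\rho\}.$$

The following standard observation shows that inflation one covers the parametric families proposed in [22].

**Proposition 1.** *If the generating polynomial $\mathbb E\prod_i z_i^{c_i}$ of $p\in\mathcal P_{n,k}$ is log-concave on the positive orthant, then $\rho(p)\le1$.*

This applies to all homogeneous strongly log-concave distributions, and hence to homogeneous strongly Rayleigh ones [6]. Among the latter are $k$-DPPs [2] and dual volume sampling [21].

### 2.1 A joint relaxation of the first- and second-order counts

The objective (1) is not convex in the marginals. It is linear in the variables $h_i=1/\bar c_i$ and $M=D^{-1}\Sigma_pD^{-1}$, and the inflation constraint is convex in these variables. This leads to

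$$\min_{h,M}\ \frac1{n^2}\langle M,G\rangle\quad\text{s.t.}\quad 0\preceq M\preceq\operatorname{diag}(h)-\tfrac1k\mathbf 1\mathbf 1^\top,\qquad M_{ii}\ge h_i-1\ \ \forall i. \tag{2}$$

**Proposition 2.** *Every $p\in\mathcal P_{n,k}$ with $\rho(p)\le1$ gives a feasible point of (2) with value $V(p)$. The minimum is attained, and every feasible point satisfies $h_i>0$ and $\sum_i1/h_i\le k$.*

### 2.2 Matching the optimum with a larger batch

Our first rounding lets the weight of a point depend on the rest of the batch.

**Theorem 3.** *Let $k'>2k+1$ be an integer. From any feasible point of (2), one can draw in polynomial time a vector $w\in\mathbb R^n_{\ge0}$ with $\mathbb E[w]=\mathbf 1$, $\|w\|_0\le k'$ and*

$$\mathbb E\Big\|\frac1n\sum_iw_ix_i-\mu\Big\|^2\le\frac{2k}{k'-2k-1}\cdot\frac{\langle M,G\rangle}{n^2}.$$

*In particular, an optimal point and $k'=4k+1$ give variance at most $\mathrm{OPT}_1$.*

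The guarantee is multiplicative, even when $\mathrm{OPT}_1$ is far below $V_{\rm IS}(k)$. The benchmark may choose its first-order counts freely. The rounding walk adapts the cube method [12] and Bansal's sub-isotropic rounding [3].

### 2.3 Keeping the batch size and the estimator

Our second rounding stays inside $\mathcal P_{n,k}$ and uses the estimate (1).

**Theorem 4.** *Fix positive counts $\bar c_i$ summing to $k\ge2$, and let $M$ be feasible for (2) with $h_i=1/\bar c_i$. One can sample in polynomial time from a distribution $p\in\mathcal P_{n,k}$ with first-order counts $\bar c$ and*

$$\Sigma_p\preceq\tfrac89\Sigma_0+\tfrac19DMD.$$

*Hence $\rho(p)\le1$. Let $V_0$ be the variance of independent draws with counts $\bar c$. If $M$ is optimal for this $h$, then*

$$V_0-V(p)\ge\tfrac19\big(V_0-V(p')\big)$$

*for every $p'\in\mathcal P_{n,k}$ with first-order counts $\bar c$ and $\rho(p')\le1$.*

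The sampler is a splitting scheme in the sense of [11], and its analysis uses a ridge bound of the type found in [18, 14]. We need the residual term of that bound to have coefficient exactly one, so we prove the required version in Appendix A.3.

## 3. Beating importance sampling is NP-hard above inflation one

Our main result is that an arbitrarily small allowance in inflation makes even a very large variance reduction impossible to find.

**Theorem 5.** *Fix $\varepsilon\in(0,1)$ and $C\ge1$. Given $k$ and rational vectors $x_1,\dots,x_n$ of equal norm, it is NP-hard to distinguish between the following cases.*

- *Yes: some $p\in\mathcal Q_{n,k}$ has uniform first-order counts, $\rho(p)\le1+\varepsilon$ and $V(p)\le\varepsilon V_{\rm IS}(k)$.*
- *No: for every integer $k'\in[k,Ck]$ and every $w\in\mathbb R^n_{\ge0}$ with $\|w\|_0\le k'$,*

$$\Big\|\sum_iw_ix_i-\mu\Big\|^2\ge(1-\varepsilon)V_{\rm IS}(k').$$

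The second case is a statement about every individual batch. It therefore applies to samplers of any inflation, with any marginals, and even to biased ones.

**Corollary 6.** *Fix $\rho>1$, $C\ge1$ and $\alpha\in(0,1]$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm outputs, on every input, a nonnegative combination of*

*(a) at most $Ck$ points with mean squared error at most $C\cdot\mathrm{OPT}_\rho$, or*

*(b) at most $k$ points with mean squared error at most $V_{\rm IS}(k)-\alpha(V_{\rm IS}(k)-\mathrm{OPT}_\rho)$.*

The reduction has to meet two opposing demands. The points of a batch must cancel almost exactly, in a way that certifies a solution to a hard problem. Yet their pairwise correlations must nowhere add up to more than $\varepsilon$.

We arrange cancellation in groups of $s$ points, where $s$ is a large constant. Each point carries secret shares of a label cover solution, and the shares held by two points reveal nothing about that solution. The members of a group hold Hermitian matrices that differ by rank-one offsets. These offsets make the vectors cancel, and they make every correlation between Fourier characters either zero or of the form $\pm s^{-j}$, with signs that keep the inflation below $1+1/s$.

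Several ingredients have earlier sources. We use Feige's multi-prover view of label cover [15] and bivariate secret sharing [5], in the spirit of zero-knowledge two-prover proofs [13]. Cyclotomic units appear in the sharing schemes of [10], decoding from complete subgrids appears in [9], and the character sum for Hermitian forms is classical [7].

## 4. Conclusion and future work

The batch variance problem changes complexity at the point where a sampler is first allowed to do worse than independent sampling on some statistic. Up to that point, one SDP competes with every distribution, in the senses of Theorems 3 and 4. Beyond it, importance sampling cannot in general be improved efficiently with nonnegative weights, even when a nearly perfect distribution exists.

We do not know the best constants in Theorems 3 and 4. Theorem 4 prescribes the first-order counts and allows repeated points, and we leave open whether these restrictions can be removed. We also leave open whether Theorem 5 extends to signed weights.

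## Appendix A. Proofs

### A.1 The relaxation

*Proof (Prop. 1).* The Hessian of the logarithm of the generating polynomial at $\mathbf 1$ is $\Sigma_p-D$, so $\Sigma_p\preceq D$. Both $\Sigma_p$ and $\Sigma_0$ annihilate $\mathbf 1$. It therefore suffices to compare them on vectors $f$ with $\bar c^\top f=0$, where $f^\top\Sigma_0f=f^\top Df$. ∎

*Proof (Prop. 2).* Conjugating $0\preceq\Sigma_p\preceq\Sigma_0$ by $D^{-1}$ gives the matrix constraints. Since $c_i^2\ge c_i$, we have $M_{ii}\ge(\bar c_i-\bar c_i^2)/\bar c_i^2=h_i-1$.

At any feasible point $h_i\ge1/k$. Testing $\operatorname{diag}(h)\succeq\mathbf 1\mathbf 1^\top/k$ on the vector $(1/h_i)_i$ gives $\sum_i1/h_i\le k$. Finally, $\operatorname{diag}(h)-M$ is positive semidefinite with diagonal at most one. Hence $\langle M,G\rangle\ge\sum_ih_i\|x_i\|^2-(\sum_i\|x_i\|)^2$, and the sublevel sets are compact. ∎

### A.2 Rounding with a larger batch

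*Proof (Thm. 3).* Put $H=\operatorname{diag}(h)$ and $N=I-H^{-1/2}MH^{-1/2}$. Then $0\preceq N\preceq I$ and $\operatorname{tr}N\le\sum_i1/h_i\le k$.

Let $U$ be the span of the top $k$ left singular vectors of $XH^{1/2}$, or of all of them if there are fewer. Let $r_i$ be the component of $x_i$ orthogonal to $U$. By Ky Fan's inequality,

$$\langle M,G\rangle=\langle I-N,H^{1/2}GH^{1/2}\rangle\ge\sum_ih_i\|r_i\|^2. \tag{3}$$

Set $L=(k'-2k-1)/k$ and start from $w=\mathbf 1$. Call $i$ *active* if $0<w_i<h_i/L$. While the number $a$ of active indices is at least $2k+2$, find $u\ne0$ supported on them such that

$$\sum_iu_i(x_i-r_i)=0,\qquad\sum_i\frac{u_i}{h_i}=0,\qquad\Big\|\sum_iu_ir_i\Big\|^2\le2\sum_iu_i^2\|r_i\|^2. \tag{4}$$

Such a $u$ exists. The linear conditions leave a space of dimension at least $a-k-1\ge a/2$. The Gram matrix of the normalized nonzero active $r_i$ has trace at most $a$, so fewer than $a/2$ of its eigenvalues exceed $2$. Thus the form $2\sum_iu_i^2\|r_i\|^2-\|\sum_iu_ir_i\|^2$ cannot be negative definite on that space. An eigendecomposition finds $u$.

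Move $w$ along $u$ or $-u$ until an active coordinate becomes inactive, choosing the direction so that the step has mean zero. The process ends within $n$ steps, and $\mathbb E[w]=\mathbf 1$.

At the end, at most $2k+1$ indices are active. The sum $\sum_iw_i/h_i\le k$ is conserved, so at most $Lk$ inactive weights are nonzero. Hence $\|w\|_0\le k'$.

An initially inactive weight is constant. Any other weight lies in $[0,h_i/L]$ and has mean one, so $\operatorname{Var}(w_i)\le h_i/L$. Orthogonality of martingale increments and (4) give

$$\mathbb E\Big\|\sum_i(w_i-1)x_i\Big\|^2\le2\sum_i\|r_i\|^2\operatorname{Var}(w_i)\le\frac2L\sum_ih_i\|r_i\|^2.$$

Now apply (3) and Proposition 2. ∎

### A.3 Rounding at the same batch size

**Lemma 7.** *Let $\bar c\ge0$ have integer sum $m\ge2$, and let the vectors $y_i$ satisfy $\|y_i-y_j\|^2\le1/2$. One can draw in polynomial time a multiset $S$ of size $m$, with first-order counts $\bar c$, such that for every $f\in\mathbb R^n$,*

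$$\operatorname{Var}\Big(\sum_{i\in S}f_i\Big)\le\Phi_{\bar c}(f):=\min_{a,v}\ \sum_i\bar c_i(f_i-a-v^\top y_i)^2+\|v\|^2.$$

*Proof.* Translate the $y_i$ so that $\sum_i\bar c_iy_i=0$; then $\|y_i\|^2\le1/2$. Put $B=(I+\sum_i\bar c_iy_iy_i^\top)^{-1}$. Draw an index $J$ from $\bar c/m$ and set

$$\bar c'_j=\bar c_j\Big(\frac{m-1}m-y_J^\top By_j\Big).$$

These counts are nonnegative, sum to $m-1$, and have expectation $\frac{m-1}m\bar c$. Draw the remaining points recursively with counts $\bar c'$. When $m=2$, draw the last point directly from $\bar c'$. By induction, the first-order counts are $\bar c$.

We may assume $\sum_i\bar c_if_i=0$. With $b=\sum_i\bar c_if_iy_i$, the minimizer is $a=0$, $v=Bb$, and

$$\Phi_{\bar c}(f)=\sum_i\bar c_if_i^2-b^\top Bb. \tag{5}$$

Suppose $m=2$. Both draws have law $\bar c/2$, and the expected product of their $f$-values is $-b^\top Bb/2$. The variance therefore equals (5).

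Suppose $m\ge3$, and put $R=\sum_i\bar c_i(f_i-v^\top y_i)^2$. Given $J$, the sum has mean $f_J-v^\top y_J$, whose variance is $R/m$. By induction, the expected conditional variance is at most $\mathbb E\,\Phi_{\bar c'}(f)\le\frac{m-1}mR+\|v\|^2$, where we substitute the same $a$ and $v$. The total is at most $R+\|v\|^2=\Phi_{\bar c}(f)$. ∎

*Proof (Thm. 4).* Let $K=D^{-1}-\mathbf 1\mathbf 1^\top/k-M$. By (2), $0\preceq K\preceq D^{-1}-\mathbf 1\mathbf 1^\top/k$ and $K_{ii}\le1$. The upper bound annihilates $\bar c$, so $K\bar c=0$.

Choose $y_i$ with Gram matrix $K/8$. Then $\|y_i-y_j\|^2\le1/2$, $\sum_i\bar c_iy_i=0$ and $\sum_i\bar c_iy_iy_i^\top\preceq I/8$. Apply Lemma 7. In (5),

$$b^\top Bb\ge\tfrac89\|b\|^2=\tfrac19f^\top DKDf.$$

Thus $\Sigma_p\preceq\Sigma_0-\frac19DKD=\frac89\Sigma_0+\frac19DMD$. The remaining claims follow from $DMD\preceq\Sigma_0$, equation (1) and Proposition 2. ∎

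### A.4 NP-hardness

We use the following known result. It follows by applying parallel repetition [23] to the equation-versus-variable game for Håstad's linear equations [19], in the regular bounded-occurrence form used in [20].

**Affine label cover.** *For every $\delta>0$ there is an $\ell$ for which the following problem is NP-hard. The input is a biregular bipartite graph on $U\cup O$, with degrees bounded in terms of $\ell$, and an affine map $\pi_{uo}:\mathbb F_2^{2\ell}\to\mathbb F_2^\ell$ on each edge. A labeling $\sigma$ satisfies an edge if $\pi_{uo}(\sigma_u)=\sigma_o$. One must distinguish whether some labeling satisfies at least a $1-\delta$ fraction of the edges (Yes), or every labeling satisfies at most a $\delta$ fraction (No).*

We choose constants in the following order:

1. a rational $\theta\in(0,1)$, small in terms of $\varepsilon$ and $C$;
2. a power of two $s\ge\max(12/\theta^5,3/\varepsilon)$;
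3. an integer $m\ge2$, large in terms of $s$;
4. $q=s^{m^2}$ and $\delta=1/q$, which fixes $\ell$.

#### Hermitian symbols

The $m\times m$ Hermitian matrices over $\mathbb F_{s^2}$ form an $\mathbb F_s$-space of dimension $m^2$. We identify this space $\mathbb F_s$-linearly with $\mathbb F_q$. Let $\chi$ and $\psi$ be the canonical $\pm1$-valued additive characters of $\mathbb F_s$ and $\mathbb F_q$. For $y$ uniform in $\mathbb F_{s^2}^m$ and $A$ Hermitian,

$$\mathbb E\,\chi(y^*Ay)=(-1/s)^{\operatorname{rank}A}. \tag{6}$$

To see this, diagonalize $A$. The norm map takes the value zero once, and each nonzero value of $\mathbb F_s$ exactly $s+1$ times. Each nonzero diagonal entry thus contributes a factor $(1-(s+1))/s^2=-1/s$.

The unit vectors $\phi(A)=s^{-m}(\chi(y^*Ay))_{y\in\mathbb F_{s^2}^m}$ consequently satisfy

$$\phi(A)^\top\phi(A')=(-1/s)^{\operatorname{rank}(A-A')}. \tag{7}$$

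Every $\mathbb F_s$-linear functional on Hermitian matrices has the form $A\mapsto\operatorname{tr}(\Xi A)$ with $\Xi$ Hermitian. Apply this to $A\mapsto\operatorname{Tr}_{\mathbb F_q/\mathbb F_s}(\lambda A)$, where the product is taken in $\mathbb F_q$. By (6), each nonzero $\lambda\in\mathbb F_q$ has an integer $j(\lambda)\ge1$ such that

$$\mathbb E\,\psi(c\lambda\cdot yy^*)=(-1/s)^{j(\lambda)}\quad\text{for all }c\in\mathbb F_s^\times. \tag{8}$$

#### Gadgets

We index $s$ *parties* by $t\in\mathbb F_s$. A *gadget* $g$ consists of a vertex $o\in O$, one neighbor $u_t=u_t(g)$ of $o$ for each party, and a vector $\eta\in\mathbb F_q^\ell$. Extend each $\pi_{uo}$ to $\mathbb F_q$ using the same coefficients, and put $\pi_{g,t}(a)=\eta^\top\pi_{u_to}(a)\in\mathbb F_q$.

**Lemma 8.** *In the Yes case, there is a labeling $\sigma$ for which the $s$ values $\pi_{g,t}(\sigma_{u_t})$ coincide on all but an $s\delta$ fraction of gadgets. In the No case, for $t\ne t'$ and any maps $a,a':U\to\mathbb F_q^{2\ell}$,*

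$$\Pr_g\big[\pi_{g,t}(a_{u_t})=\pi_{g,t'}(a'_{u_{t'}})\big]\le2/q.$$

*Proof.* Each pair $(u_t,o)$ is a uniform edge, so the first claim is a union bound.

For the second, two unequal vectors have the same inner product with $\eta$ with probability $1/q$. It remains to bound the probability that $\pi_{u_to}(a_{u_t})=\pi_{u_{t'}o}(a'_{u_{t'}})$. Apply coordinatewise an $\mathbb F_2$-linear map $\mathbb F_q\to\mathbb F_2$ that fixes $1$. It commutes with every $\pi_{uo}$. Label each $u$ by the image of $a_u$, and each $o$ by the image of $\pi_{u'o}(a'_{u'})$ for a random neighbor $u'$. This labeling shows that the probability is at most $\delta=1/q$. ∎

#### Exponents

Let $\zeta$ be a root of unity of prime order $\nu>s$. Assign to the parties distinct elements $\tau_t$ of the form $1+\zeta+\dots+\zeta^{j-1}$, with $0\le j<\nu$. Their pairwise differences are cyclotomic units. Hence the lattices $\Lambda=\mathbb Z[\zeta]^2$ and $\Lambda_t=\mathbb Z[\zeta]\cdot(1,\tau_t)$ satisfy

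$$\Lambda=\Lambda_t\oplus\Lambda_{t'}\qquad(t\ne t').$$

Fix a $\mathbb Z$-basis $\Gamma_t$ of each $\Lambda_t$. Let $T_t$ be the set of integer combinations of $\Gamma_t$ with coefficients in $[-L,L]$, where $L$ is large in terms of $s$. Define the sumset $T=\sum_tT_t$ and its subset $T^*=T\setminus\bigcup_t\Lambda_t$.

**Lemma 9.** *(i) For each $\gamma\in\Gamma_t$, every coset of $\Lambda_t$ that meets $T$, other than $\Lambda_t$ itself, contains two points $\alpha,\alpha+\gamma\in T^*$.*

*(ii) Let $t\ne t'$. Suppose $F\subseteq T^*$ contains, with each of its points $\alpha$, all points of $T^*$ in $\alpha+\Lambda_t$ and in $\alpha+\Lambda_{t'}$. Then $F=\emptyset$ or $F=T^*$.*

*Proof.* A coset as in (i) contains a translate of $T_t$ inside $T$. It meets each other $\Lambda_{t'}$ exactly once, so fewer than $s$ points of this translate lie outside $T^*$. This proves (i) for large $L$.

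For (ii), the relevant cosets of $\Lambda_t$ are represented by the points of $T'\setminus\Lambda_t$, where $T'=\sum_{t''\ne t}T_{t''}$. Any two such points are joined by a path in $T'$ whose steps are signed basis vectors of the lattices $\Lambda_{t''}$, $t''\ne t$. No step lies in $\Lambda_t$. Deleting the points in $\Lambda_t$ therefore leaves a path whose steps are sums of at most two signed basis vectors.

Consider one step $b\to b+\gamma$, and write $\gamma=\gamma_t+\gamma_{t'}\in\Lambda_t\oplus\Lambda_{t'}$. For large $L$, more than $2s$ points $x\in T_t$ also satisfy $x-\gamma_t\in T_t$. For each of them, both $b+x$ and $b+x+\gamma_{t'}=(b+\gamma)+(x-\gamma_t)$ lie in $T$. For at least one choice, both lie in $T^*$. They differ by an element of $\Lambda_{t'}$, so $F$ meets $b+\Lambda_t$ if and only if it meets $b+\gamma+\Lambda_t$. The claim follows. ∎

Fix $\omega\in T^*$. For each $t$, choose a set $B_t\subseteq T^*$ of representatives of the cosets in (i), with $\omega\in B_t$.

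Let $Z=\operatorname{Hom}(\Lambda,\mathbb F_q^\times)$ and $Z_t=\operatorname{Hom}(\Lambda_t,\mathbb F_q^\times)$, and write $z^\alpha$ for $z(\alpha)$. For $t\ne t'$, restriction is a bijection $Z\to Z_t\times Z_{t'}$.

#### The data set

A *site* is a triple $v=(t,u,i)$ with $t\in\mathbb F_s$, $u\in U$ and $i\in Z_t$. The batch size $k$ is the number of sites.

A *cell* is a pair $e=(g,z)$ of a gadget and a point $z\in Z$. It contains the $s$ sites $(t,u_t(g),z|_{\Lambda_t})$. Every site lies in the same constant number $\Delta$ of cells, so there are $k\Delta/s$ cells.

A *label* at $v=(t,u,i)$ consists of a share $a\in\mathbb F_q^{2\ell}$ and coefficients $R_{g,b}\in\mathbb F_q$, one for each gadget with $u_t(g)=u$ and each $b\in B_t$. We pad labels with unused $\mathbb F_q$-coordinates so that all sites have equally many labels. In a cell $e=(g,z)$ containing $v$, the label displays the symbol

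$$A_e=z^{-\omega}\Big(\pi_{g,t}(a)+\sum_{b\in B_t}R_{g,b}\,z^b\Big)\in\mathbb F_q. \tag{9}$$

There is one data point for each site and each label at that site:

$$x=(1,\tilde x),\qquad\tilde x=\Big(\theta\,\mathbf 1_v,\ \Delta^{-1/2}\big(\phi(A_e)\big)_e\Big).$$

Here $\mathbf 1_v$ is a standard basis vector, and the block of a cell not containing $v$ is zero. Replacing each block $\Delta^{-1/2}\phi$ by $\Delta$ copies of $\phi/\Delta$ makes the vectors rational without changing inner products. The number of labels per site is constant, so the construction takes polynomial time.

All points have squared norm $2+\theta^2$, so importance sampling is uniform. Under a uniform label each symbol is uniform, because $R_{g,\omega}$ is free. The average of $\phi(A)$ over all $A$ has norm $s^{-m}$. Hence the mean $\tilde\mu$ of the $\tilde x$ satisfies

$$\|\tilde\mu\|^2\le\frac{\theta^2+s^{1-2m}}k\le\frac{2\theta^2}k,\qquad\text{and so}\qquad\frac1{k'}\le V_{\rm IS}(k')\le\frac{1+\theta^2}{k'}. \tag{10}$$

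#### The Yes case

Take $\sigma$ from Lemma 8. Draw the following variables independently and uniformly:

- $r_{t,u,\alpha}\in\mathbb F_q^{2\ell}$, for $\alpha\in(T\cap\Lambda_t)\setminus\{0\}$;
- $P_{g,\alpha}\in\mathbb F_q$, for $\alpha\in T^*$;
- all padding coordinates.

Call these the *uniform variables*. Independently, draw $\beta_g=y_gy_g^*$ for each gadget, with $y_g$ uniform. For nonzero $\alpha\in T\cap\Lambda_t$, define $P_{g,\alpha}$ by applying the linear part of $\pi_{g,t}$ to $r_{t,u_t(g),\alpha}$.

The batch contains one point from each site. At $(t,u,i)$, its label is

$$a=\sigma_u+\sum_\alpha i^\alpha r_{t,u,\alpha},\qquad R_{g,b}=\sum_{\alpha\in T\cap(b+\Lambda_t)}i^{\alpha-b}P_{g,\alpha}+\mathbb 1[b=\omega]\,t\beta_g.$$

Substituting in (9), party $t$ displays in the cell $(g,z)$ the symbol

$$z^{-\omega}\Big(\pi_{g,t}(\sigma_{u_t})+\sum_{\alpha\in T\setminus\{0\}}P_{g,\alpha}z^\alpha\Big)+t\beta_g. \tag{11}$$

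**Lemma 10.** *This distribution $p\in\mathcal Q_{n,k}$ has uniform first-order counts, $\rho(p)\le1+1/s$ and $V(p)\le3/(sk)$.*

*Proof.* Let $\xi$ be an $\mathbb F_q$-linear functional on the labels of $v=(t,u,i)$, with coefficients $\xi_0$ on $a$ and $\xi_{g,b}$ on $R_{g,b}$. Set $\xi_{g,b}=0$ when $u_t(g)\ne u$. On the sampled label, $\xi$ takes the value

$$\text{constant}+\mathcal L_{v,\xi}+t\sum_g\xi_{g,\omega}\beta_g,$$

where $\mathcal L_{v,\xi}$ is a linear form in the uniform variables. Two facts describe this form.

- For $\alpha\in T^*\cap(b+\Lambda_t)$, the coefficient of $P_{g,\alpha}$ is $i^{\alpha-b}\xi_{g,b}$. In particular, that of $P_{g,\omega}$ is $\xi_{g,\omega}$.
- If all $\xi_{g,b}$ vanish, the form is $\sum_\alpha i^\alpha\xi_0^\top r_{t,u,\alpha}$ plus padding terms.

It follows that $\xi\mapsto\mathcal L_{v,\xi}$ is injective. Each label is therefore uniform, and so are the first-order counts.

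Now suppose $\mathcal L_{v,\xi}=\mathcal L_{v',\xi'}\ne0$ for distinct sites $v=(t,u,i)$ and $v'=(t',u',i')$. Different sites have different padding variables, so the padding coefficients vanish.

*We claim that $t\ne t'$.* Suppose $t=t'$.

- If $u\ne u'$, the two sites have no gadget in common. All $\xi_{g,b}$ and $\xi'_{g,b}$ then vanish, and the two forms involve disjoint variables. This is a contradiction.
- If $u=u'$, choose $\gamma\in\Gamma_t$ with $i^\gamma\ne i'^\gamma$. Comparing coefficients at the exponents $\alpha$ and $\alpha+\gamma$ of Lemma 9(i) gives $\xi_{g,b}=\xi'_{g,b}=0$. Comparing the coefficients of $r_{t,u,\gamma}$ and $r_{t,u,2\gamma}$ then gives $\xi_0=0$. This is again a contradiction.

*We claim next that $\xi_{g,\omega}\ne0$ for some $g$.* Since $t\ne t'$, the set of $\alpha\in T^*$ for which $P_{g,\alpha}$ has a nonzero coefficient satisfies the hypothesis of Lemma 9(ii). If $\xi_{g,\omega}=0$ for every $g$, all these sets are empty. The two forms then involve disjoint variables, which is impossible.

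Consider the $\pm1$-valued variables $\psi(\xi(\text{label of }v))$, over all $v$ and all $\xi\ne0$. They have mean zero. Group them according to the form $\mathcal L_{v,\xi}$.

Variables in different groups are uncorrelated. By injectivity and the first claim, a group has at most one member from each party. Within a group, the coefficients $\xi_{g,\omega}$ are the same for all members. By (8) and the second claim, the covariance matrix of a group with at least two members is

$$(1-\vartheta)I+\vartheta\,\kappa\kappa^\top,\qquad\vartheta=(-1/s)^j,\quad j\ge1,$$

where $\kappa$ is a vector of at most $s$ signs, coming from the constants. Its eigenvalues are at most $1+1/s$ if $j$ is odd, and at most $1+(s-1)/s^2$ if $j$ is even.

Given $f\in\mathbb R^n$, expand its restriction $f_v$ to each site in additive characters. The eigenvalue bound, Parseval's identity and the law of total variance give

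$$\operatorname{Var}\Big(\sum_{j\in S}f_j\Big)\le(1+1/s)\sum_v\operatorname{Var}(f_v)\le(1+1/s)\,k\operatorname{Var}_{\rm unif}(f).$$

This says that $\rho(p)\le1+1/s$.

It remains to bound $V(p)$. The constant coordinate and the site coordinates are estimated exactly. On a gadget whose $s$ values $\pi_{g,t}(\sigma_{u_t})$ coincide, the symbols (11) have the form $A+t\beta_g$. By (7),

$$\mathbb E\Big\|\sum_t\phi(A+t\beta_g)\Big\|^2=1+(s^2-1)\Pr[\beta_g=0]\le2.$$

Any other cell contributes at most $s^2$. Since $\delta\le s^{-3}$,

$$V(p)\le\frac1{k^2\Delta}\cdot\frac{k\Delta}s\,(2+s^3\delta)\le\frac3{sk}.\qquad∎$$

#### The No case

**Lemma 11.** *Let $m$ be large enough in terms of $s$. In the No case, fix any one label at each site and any parties $t\ne t'$. Their symbols differ by a matrix of rank exactly one in at most an $s^{-2}$ fraction of the cells.*

*Proof.* We first bound the fraction $\varphi$ of cells in which the two symbols are equal. Identify $z\in Z$ with $(i,j)\in Z_t\times Z_{t'}$. Let $F_g(i,j)$ and $F'_g(i,j)$ be the expressions in parentheses in (9) for the two parties. Write $a_{u,i}$ and $a'_{u,j}$ for their shares.

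For fixed $i$, the function $F_g(i,\cdot)$ has constant term $\pi_{g,t}(a_{u_t,i})$. Its other terms are multiples of the monomials $j^{b'}$, where $b'$ ranges over the $\Lambda_{t'}$-components of the elements of $B_t$. These components are distinct and nonzero.

Put $N=|T|$, which depends only on $s$. Draw $i_1,\dots,i_N\in Z_t$ and $j_1,\dots,j_N\in Z_{t'}$ independently and uniformly. Evaluate the monomials $1$ and $j^{b'}$ at $j_1,\dots,j_{|B_t|+1}$. The determinant of the resulting matrix is a nonzero Laurent polynomial of degree $O_s(1)$, because distinct permutations contribute distinct monomials. By the Schwartz–Zippel lemma, except with probability $O_s(1/q)$, there are coefficients $\lambda'_l$ with

$$\sum_l\lambda'_l=1,\qquad\sum_l\lambda'_l\,j_l^{b'}=0\ \text{ for all }b'.$$

In the same way we obtain coefficients $\lambda_h$ for the points $i_h$ and the functions $F'_g(\cdot,j)$. Neither set of coefficients depends on $g$.

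Define $\hat a_u=\sum_h\lambda_ha_{u,i_h}$ and $\hat a'_u=\sum_l\lambda'_la'_{u,j_l}$. The maps $\pi_{g,t}$ and $\pi_{g,t'}$ are affine, so

$$\pi_{g,t}(\hat a_{u_t})=\sum_{h,l}\lambda_h\lambda'_lF_g(i_h,j_l),\qquad\pi_{g,t'}(\hat a'_{u_{t'}})=\sum_{h,l}\lambda_h\lambda'_lF'_g(i_h,j_l).$$

These two values agree whenever $F_g$ and $F'_g$ agree on the whole $N\times N$ grid. By Jensen's inequality, applied to the rows, the columns and then $g$, this happens with probability at least $\varphi^{N^2}$. Lemma 8 now gives $\varphi^{N^2}\le K_s/q$, for a constant $K_s$ depending only on $s$.

Adding a fixed $\beta$ to all coefficients $R_{g,\omega}$ of party $t$ adds $\beta$ to all its symbols. The same bound therefore holds for every prescribed difference. Each rank-one Hermitian matrix has the form $yy^*$, so there are at most $s^{2m}$ of them. The fraction in the lemma is thus at most

$$s^{2m}\big(K_s\,s^{-m^2}\big)^{1/N^2},$$

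which is below $s^{-2}$ for large $m$. ∎

**Lemma 12.** *In the No case, if $k'\ge k$, $w\ge0$ and $\|w\|_0\le k'$, then*

$$\Big\|\sum_jw_j\tilde x_j\Big\|^2\ge(1-\theta)\frac{\|w\|_1^2}{k'}.$$

*Proof.* By homogeneity, assume $\|w\|_1=k'$. Fix a cell $e$. Let $W_t$ be the total weight at its site in party $t$, and let $n_t$ be the number of points of positive weight there. Then $\|\sum_jw_j\tilde x_j\|^2=\Delta^{-1}\sum_eQ_e$, where

$$Q_e=\theta^2\sum_tW_t^2+\Big\|\sum_{j\in e}w_j\,\phi(A_{e,j})\Big\|^2.$$

Here $j\in e$ ranges over the points at the sites of $e$, and $A_{e,j}$ is the symbol displayed by $j$.

Independently at each site, choose a label with probability proportional to its weight, or arbitrarily if the site has weight zero. Let $\varrho_{e,t,t'}$ be the probability that the symbols of $t$ and $t'$ in $e$ differ by a matrix of rank one. Put $\varrho_e=\sum_{t\ne t'}\varrho_{e,t,t'}$. By Lemma 11, the average of $\varrho_e$ over cells is at most $1$.

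We claim that

$$Q_e\ge\sum_t(2W_t-n_t)-\frac4{\theta^4}\big(2+\sqrt{\varrho_e}\big). \tag{12}$$

This is immediate if $\theta^2\sum_tW_t^2\ge2\sum_tW_t$. Otherwise, Cauchy–Schwarz gives $\sum_tW_t^2\le4s/\theta^4$. By (7), every inner product of symbol vectors is at least $-1/s$. It is at least $-s^{-3}$ unless the difference has rank one. Therefore

$$\begin{aligned}
Q_e&\ge\sum_{j\in e}w_j^2-\frac1s\sum_tW_t^2-\frac1{s^3}\Big(\sum_tW_t\Big)^2-\frac1s\sum_{t\ne t'}W_tW_{t'}\varrho_{e,t,t'}\\
&\ge\sum_{j\in e}w_j^2-\frac{2+\sqrt{\varrho_e}}s\sum_tW_t^2.
\end{aligned}$$

The second line uses Cauchy–Schwarz and $\varrho_{e,t,t'}^2\le\varrho_{e,t,t'}$. Applying $w_j^2\ge2w_j-1$ on the support of $w$ proves (12).

Sum (12) over the $k\Delta/s$ cells, divide by $\Delta$, and use concavity of the square root. This gives

$$\Big\|\sum_jw_j\tilde x_j\Big\|^2\ge2\|w\|_1-\|w\|_0-\frac{12k}{s\theta^4}\ge(1-\theta)k'.\qquad∎$$

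*Proof (Thm. 5).* The Yes case follows from Lemma 10, equation (10) and $s\ge3/\varepsilon$.

In the No case, let $k\le k'\le Ck$, and let $w\ge0$ have at most $k'$ nonzero entries. If the squared error exceeds $2/k'$, we are done by (10). Otherwise the constant coordinate gives $\|w\|_1\ge1-\sqrt{2/k'}\ge1-\theta$, since $k'\ge s\ge2/\theta^2$. Lemma 12, equation (10) and the triangle inequality give

$$\sqrt{k'}\,\Big\|\sum_jw_jx_j-\mu\Big\|\ge(1-\theta)^{3/2}-\theta\sqrt{2C}.$$

For small enough $\theta$, the right-hand side is at least $\sqrt{(1-\varepsilon)(1+\theta^2)}$. The upper bound on $V_{\rm IS}(k')$ in (10) completes the proof. ∎

*Proof (Cor. 6).* We may take $C$ to be an integer. Apply Theorem 5 with

$$\varepsilon=\min\{\rho-1,\ 1/(4C^2),\ \alpha/4\}.$$

Set $k'=Ck$ in case (a) and $k'=k$ in case (b). Run the algorithm, and accept if the squared error of its output is below $(1-\varepsilon)V_{\rm IS}(k')$.

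A No instance is never accepted. On a Yes instance, $\mathrm{OPT}_\rho\le\varepsilon V_{\rm IS}(k)$. Markov's inequality then gives acceptance probability at least $2/3$ in case (a), and at least $\alpha/2$ in case (b). Repeating a constant number of times places an NP-hard problem in RP. ∎
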